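\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{An Infeasible Interior-Point Arc-search Method with $\Order(\sqrt{\mathrm{rank}})$ Iterations per Digit for Linear Programming Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iida and Yamashita proved that an infeasible arc-search interior-point method with Nesterov's restarting strategy solves a linear programming problem with $n$ variables and $m$ equality constraints in $\Order(nL)$ iterations, where $L=\ln(\mu_0/\epsilon)$.
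In this work, we propose a method of the same type that meets their stopping criterion, given their initial point, in
$\Order\bigl(\sqrt{\bar m}\,(L+\ln(2\rho n/\bar m))\bigr)$ iterations.
Here $\bar m=\min\{m,n-m\}$, and $\rho$ bounds the ratio of an optimal solution to the initial point.
The method is deterministic, uses the ordinary primal-dual Newton matrix, and spends $\Order(n\bar m^2)$ arithmetic operations per iteration.
The coefficient of $L$ contains no logarithm.
It therefore matches that of the universal barrier, and it improves on that of Lee and Sidford even for feasible initial points.
The new ingredient is a sparse centering term, obtained from a convex quadratic model by $\Order(\bar m)$ greedy coordinate steps.
\end{abstract}

{\bf Keywords:} interior-point method, arc-search, infeasible start, iteration complexity, linear programming.

\section{Introduction}
Since the work of Karmarkar~\cite{karmarkar}, the number of iterations has been a central measure of interior-point methods for linear programming (LP) problems.
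For a problem in standard form with $n$ variables and $m$ equality constraints, path following from a feasible point needs $\Order(\sqrt nL)$ iterations~\cite{renegar}, where $L$ is the logarithm of the required reduction of the error.
The self-dual embedding~\cite{ytm} gives the same bound through an artificial problem.
For methods that work with infeasible points of the original problem, the standard bound is $\Order(nL)$~\cite{mizuno,roos}.
A conjecture of Roos that would have lowered it was disproved in~\cite{guroos}.

Arc-search methods move along an ellipse built from two derivatives of the path.
Yang and Yamashita~\cite{yy} obtained the bound $\Order(nL)$ for an infeasible method of this kind.
Iida and Yamashita~\cite{iy} added a momentum term in the spirit of Nesterov~\cite{nesterov}, and their main theorem states that the bound $\Order(nL)$ survives.
Yang~\cite{yang,arclp} gives an $\Order(\sqrt nL)$ bound under further assumptions.
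One of them is that the Euclidean distance from the initial point to a solution of the equality constraints is bounded independently of $n$.

A separate line of research replaces $n$ by the rank $m$.
The universal barrier of Nesterov and Nemirovskii~\cite{nn} gives $\Order(\sqrt mL)$ iterations, but each of them involves a volume computation.
Following the volumetric barrier of Vaidya~\cite{vaidya}, Lee and Sidford~\cite{ls} came within polylogarithmic factors of this bound using only linear algebra.
Their Lewis weight barrier has parameter $\Order(m\log^5n)$, and their randomized algorithm has the cost of $\Order(\sqrt m\log^{13}n)$ linear system solves per digit.
Later developments, such as the primal-dual method of~\cite{blss} and the extension to semidefinite programming in~\cite{sz}, also carry polylogarithmic factors.

In this paper, we reduce the coefficient of $L$ in the theorem of Iida and Yamashita from $n$ to $\sqrt{\bar m}$, where $\bar m=\min\{m,n-m\}$ (Theorem~\ref{thm:main}).
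We keep their Newton matrix, the form of their arc and a safeguarded momentum step, and we change the neighborhood and the centering term.
To our knowledge, the logarithms had not previously been removed for any interior-point method whose iterations consist of elementary linear algebra.
Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\small
\caption{Order of the number of iterations per digit of accuracy}\label{tab}
\begin{tabular}{llll}
\hline
Method & Start & Iterations & Main work per iteration\\
\hline
Iida and Yamashita~\cite{iy} & infeasible & $n$ & $\Order(nm^2)$ operations\\
Self-dual embedding~\cite{ytm} & artificial & $\sqrt n$ & $\Order(nm^2)$ operations\\
Universal barrier~\cite{nn} & feasible & $\sqrt m$ & volume computation\\
Lewis weight barrier~\cite{ls} & feasible & $\sqrt m\log^{5/2}n$ & Lewis weights\\
This paper & infeasible & $\sqrt{\bar m}$ & $\Order(n\bar m^2)$ operations\\
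\hline
\end{tabular}
\end{table}

From~\cite{ls,blss} we take the principle that the products $x_is_i$, suitably normalized, should dominate the leverage scores and have sum $\Order(m)$.
Those papers track a prescribed weight function, and the logarithms arise in making it smooth and following it.
We prescribe no weights.
We maintain an ellipsoid that certifies the domination, and we raise a product $x_is_i$, additively, only when its constraint is close to that ellipsoid.
The greedy routine that selects these increments is modeled on Gilbert~\cite{gilbert} and Khachiyan~\cite{khachiyan}.
The initial weights are those of Cohen, Cousins, Lee and Yang~\cite{ccly}.
Potential functions were used for infeasible methods by Mizuno, Kojima and Todd~\cite{mkt}, and the linear term of our potential resembles the normalizing equation of~\cite{ytm}.

Section~\ref{sec:pre} fixes the setting and recalls the result of~\cite{iy}.
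Section~\ref{sec:method} presents the method, and Section~\ref{sec:proof} proves the iteration bound.
Section~\ref{sec:concl} discusses its scope.

\subsection{Notations}
We write $x\circ s$ for the componentwise product, $e$ for the vector of ones, and $X$, $S$ for the diagonal matrices of $x$, $s$.
For vectors, $\norm{\cdot}$ is the Euclidean norm.
For matrices, it is the \emph{Frobenius} norm, with inner product $\langle\cdot,\cdot\rangle$.
For $u>0$, we put $\norm{y}_u^2=\sum_iu_iy_i^2$.
Operations are counted in exact real arithmetic.

\section{Preliminaries}\label{sec:pre}
For $A\in\real^{m\times n}$, consider the primal-dual pair
\begin{equation}\label{eq:lp}
\min\{c^\top x: Ax=b,\ x\ge0\},\qquad
\max\{b^\top\lambda: A^\top\lambda+s=c,\ s\ge0\}.
\end{equation}
The residuals are $r_b(x)=Ax-b$ and $r_c(\lambda,s)=A^\top\lambda+s-c$, and the duality measure is $\mu=x^\top s/n$.
We are given an initial point $(x^0,\lambda^0,s^0)$ with duality measure $\mu_0$.

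\begin{assumption}\label{ass}
The matrix $A$ has rank $m$, with $1\le m<n$.
The initial point satisfies $x^0,s^0>0$ and $x^0\circ s^0\ge\frac12\mu_0e$.
For some $\rho\ge1$, there is an optimal solution $(x^*,\lambda^*,s^*)$ with $x^*\le\rho x^0$ and $s^*\le\rho s^0$.
\end{assumption}

The hypotheses of~\cite{iy} imply Assumption~\ref{ass}.
We do not need the interior feasible points assumed there.

\subsection{Arc-search interior-point method}
At a point with $x,s>0$, all directions are computed from a system
\begin{equation}\label{eq:newton}
\begin{bmatrix}A&0&0\\0&A^\top&I\\S&0&X\end{bmatrix}
\begin{bmatrix}\Delta x\\\Delta\lambda\\\Delta s\end{bmatrix}
=\begin{bmatrix}f_1\\f_2\\f_3\end{bmatrix}.
\end{equation}
In~\cite{yy,iy}, the first derivative $(\dot x,\dot\lambda,\dot s)$ has the right-hand side $(r_b,r_c,x\circ s)$, and the second derivative $(\ddot x,\ddot\lambda,\ddot s)$ has the right-hand side $(0,0,-2\dot x\circ\dot s)$.
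The arc is
\begin{equation}\label{eq:arc}
(x,\lambda,s)-(\dot x,\dot\lambda,\dot s)\sin\alpha+(\ddot x,\ddot\lambda,\ddot s)(1-\cos\alpha).
\end{equation}
Let $0<\epsilon<\mu_0$ and $L=\ln(\mu_0/\epsilon)$.
The main theorem of~\cite{iy} states that their method reaches
\begin{equation}\label{eq:stop}
\mu\le\epsilon,\qquad
\norm{r_b(x)}\le\frac{\norm{r_b(x^0)}}{\mu_0}\epsilon,\qquad
\norm{r_c(\lambda,s)}\le\frac{\norm{r_c(\lambda^0,s^0)}}{\mu_0}\epsilon
\end{equation}
in $\Order(nL)$ iterations, with a hidden constant that can grow polynomially in $\rho$.

\section{The proposed method}\label{sec:method}
The method has two parameters.
The first is a small absolute constant $\kappa\in(0,1/20]$, fixed in Section~\ref{sec:proof}.
The second is an arbitrary estimate $\hat\rho\ge1$ of $\rho$, which need not be correct.

\subsection{The first iterate and the output}
Put $\hat\lambda=\lambda^0$, $\hat s=\hat\rho s^0$ and $\hat r_c=r_c(\hat\lambda,\hat s)$.
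Let $\bar A\in\real^{d\times n}$ be $A$ with the row $\hat r_c^\top$ appended, unless that row already lies in the row space of $A$.
Thus $\bar A$ has rank $d\in\{m,m+1\}$.
Denote its columns by $a_1,\dots,a_n$.
The next lemma is from~\cite{ccly}, and we recall its short proof.

\begin{lemma}\label{lem:john}
Let $\ell_i(u)=\hat s_i^{-2}a_i^\top\bigl(\sum_ju_j\hat s_j^{-2}a_ja_j^\top\bigr)^{-1}a_i$.
A vector $\bar u\in[0,1]^n$ with $e^\top\bar u=d$ and $\max_i\ell_i(\bar u)\le2$ can be computed in $\Order(nd^2\ln(2n/d))$ operations.
\end{lemma}

\begin{proof}
Set $u^{(1)}=(d/n)e$ and $u_i^{(j+1)}=u_i^{(j)}\ell_i(u^{(j)})$.
Each $u^{(j+1)}$ is the diagonal of an orthogonal projection of rank $d$, so it lies in $[0,1]^n$ and has sum $d$.
Let $\bar u$ be the average of the first $T=\lceil\log_2(2n/d)\rceil$ vectors.
If $a_i=0$, then $\ell_i=0$.
Otherwise $1/\ell_i(u)=\min\{\sum_ju_j(a_j^\top\zeta/\hat s_j)^2:a_i^\top\zeta=\hat s_i\}$ is concave, so $\ln\ell_i$ is convex.
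Hence $\ln\ell_i(\bar u)\le T^{-1}\ln(u_i^{(T+1)}/u_i^{(1)})\le\ln2$.
\end{proof}

Define
\[
\hat t=\frac{\hat\rho^2n\mu_0}{d},\qquad
\hat x=\hat\rho x^0+2\hat t\hat S^{-1}\bar u,\qquad
\hat r_b=r_b(\hat x),\qquad
\chi=\frac{5\hat\rho n}{d}.
\]
Since $e^\top\bar u=d$, $\bar u\le e$ and $x_i^0s_i^0\ge\mu_0/2$, we have
\begin{equation}\label{eq:hat}
\hat x^\top\hat s=3d\hat t,\qquad
\hat\rho(x^0,s^0)\le(\hat x,\hat s)\le\chi(x^0,s^0).
\end{equation}
The iterations begin at $(\hat x,\hat\lambda,\hat s)$, and every iterate satisfies
\begin{equation}\label{eq:res}
r_b(x)=\nu\hat r_b,\qquad r_c(\lambda,s)=\nu\hat r_c
\end{equation}
for some $\nu\in(0,1]$.
The criterion \eqref{eq:stop} refers to the residuals of $(x^0,\lambda^0,s^0)$, so the output is the affine combination
\begin{equation}\label{eq:out}
(\tilde x,\tilde\lambda,\tilde s)
=\frac{(x,\lambda,s)+\nu\chi(x^0,\lambda^0,s^0)-\nu(\hat x,\hat\lambda,\hat s)}{1+\nu(\chi-1)}.
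\end{equation}

\subsection{The neighborhood and the potential function}
An iterate is a tuple $w=(x,\lambda,s,H,\nu)$ that satisfies \eqref{eq:res}, where $x,s>0$, $\nu\in(0,1]$, and $H\in\real^{d\times d}$ is symmetric positive definite.
Take a square matrix $E$ with $E^\top E=H$, and put
\[
t=\nu\hat t,\qquad u=\frac{x\circ s}{t},\qquad v_i=\frac{Ea_i}{s_i},\qquad
B(q)=\sum_{i=1}^nq_iv_iv_i^\top,\qquad \Gamma=B(u)-I.
\]
The norms of $v_i$ and $\Gamma$ do not depend on the choice of $E$.
With $D=4\sqrt d/\kappa$, the neighborhood is
\[
\W=\bigl\{w:\ \norm{v_i}\le1\text{ for all }i,\quad \norm{\Gamma}<\kappa,\quad e^\top u\le D^2\bigr\}.
\]
The first condition says that the ellipsoid $\{s+\bar A^\top E^\top\zeta:\norm\zeta\le1\}$ lies in the nonnegative orthant.
The second says that $H$ approximates $t(\bar AXS^{-1}\bar A^\top)^{-1}$.
No uniform lower bound on $x_is_i/\mu$ is imposed.
On $\W$, we define
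\[
\sigma=\kappa^2-\norm\Gamma^2,\qquad
G=\frac{\hat r_c^\top x-\hat r_b^\top\lambda}{\hat t},\qquad
\Phi(w)=33D\ln\nu-\frac{4G}{D}-\ln\sigma.
\]

The first iterate is $w^1=(\hat x,\hat\lambda,\hat s,\hat t(\bar A\hat X\hat S^{-1}\bar A^\top)^{-1},1)$.
It has $\Gamma=0$, $e^\top u=3d$ and $u\ge2\bar u$.
The last inequality gives $\norm{v_i}^2=\ell_i(u)\le1$, so $w^1\in\W$.

\subsection{The centering term and the algorithm}
Fix $w\in\W$, and let $J=\{i:\norm{v_i}^2\ge1/2\}$ be the set of constraints close to the ellipsoid.
Let $\mathcal K$ be the cone of vectors $p\ge0$ in $\real^n$ that vanish outside $J$.

\begin{definition}\label{def:center}
Let the data $(\delta,q,F)$ consist of $\delta>0$, $q\in\real^n$ and a symmetric $F\in\real^{d\times d}$.
The \emph{direction} of $p\in\mathcal K$ is the solution $(\Delta x,\Delta\lambda,\Delta s)$ of \eqref{eq:newton} with the right-hand side $(-\delta r_b(x),\,-\delta r_c(\lambda,s),\,t(q+p))$.
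Put
\[
y=S^{-1}\Delta s,\qquad g_i=v_i^\top(B(p)+F)v_i+2y_i,\qquad \eta(p)=\frac{\kappa^2\norm{B(p)}}{\sqrt d}.
\]
We call $p$ a \emph{centering vector} for $(\delta,q,F)$ if
\begin{equation}\label{eq:center}
p^\top g=0\qquad\text{and}\qquad g_i\ge-\eta(p)\quad(i\in J).
\end{equation}
\end{definition}

The inequalities in \eqref{eq:center} will keep the ellipsoid inside the orthant, and the equality will make $\Phi$ decrease.

\begin{algorithm}[ht]
\caption{Arc-search method with restarting and sparse centering}\label{alg}
\begin{algorithmic}[1]
\Require the iterate $w^1$, momentum weights $\beta_k\ge0$, a threshold $\epsilon$, and $k=1$.
\State Compute \eqref{eq:out} from $w^k$. If $\nu_k\chi\le\epsilon/\mu_0$ and $\tilde x^\top\tilde s\le n\epsilon$, return it.
\State If $k\ge2$ and $w^k+\beta_k(w^k-w^{k-1})$ is a point of $\W$ with potential at most $\Phi(w^k)$, let $w$ be this point. Otherwise restart from $w=w^k$. All quantities below refer to $w$.
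\State Find a centering vector $\dot p$ for $(1,-u,D\Gamma/\sigma)$. Denote its direction by $-(\dot x,\dot\lambda,\dot s)$, and put $\dot y=S^{-1}\dot s$.
\State Define the angle $\alpha\in(0,\pi/2)$ by
\[
\Lambda=\bigl(\norm{\dot y}_u^2+\norm{B(\dot p)}^2+\norm{D\Gamma/\sigma}^2+D^2\bigr)^{1/2},\qquad
\tau=\kappa\sigma,\qquad \delta=\sin\alpha=\tau/\Lambda.
\]
\State Put $F=\delta D\Gamma/\sigma$ and
$z=-(\kappa\tau/D)e-2(1-\cos\alpha)(e-\dot y)\circ\dot y$.
Find a centering vector $p$ for $(\delta,\,u\circ(z-\delta e),\,F)$, with direction $(\Delta x,\Delta\lambda,\Delta s)$.
\State Put $Z=-F-B(p)-2\eta(p)I$ and
\[
w^{k+1}=\bigl(x+\Delta x,\ \lambda+\Delta\lambda,\ s+\Delta s,\ E^\top(I+Z)E,\ (1-\sin\alpha)\nu\bigr).
\]
\State Increase $k$ by one and repeat from Step 1.
\end{algorithmic}
\end{algorithm}

The method is stated as Algorithm~\ref{alg}.
Its new point has the form \eqref{eq:arc}, where $(\ddot x,\ddot\lambda,\ddot s)$ solves \eqref{eq:newton} with $f_1=0$, $f_2=0$ and
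\[
f_3=-2(\dot x+tS^{-1}\dot p)\circ\dot s+\frac{t\,(p-\dot p\sin\alpha-\kappa\tau u/D)}{1-\cos\alpha}.
\]
The first term is the usual second-order term when $\dot p=0$.
The second takes the place of the multiple of $\mu e$ in Mehrotra type methods~\cite{mehrotra,iy}.

\section{Theoretical proof}\label{sec:proof}
The following proposition shows that Steps 3 and 5 can be carried out at the cost of a dense interior-point iteration.
Its proof is postponed to Section~\ref{sec:prop}.

\begin{proposition}\label{prop}
For every $w\in\W$ and all data $(\delta,q,F)$, a centering vector with $\Order(\kappa^{-4}d)$ nonzero entries can be computed in $\Order(\kappa^{-4}nd^2)$ operations, using one factorization of $AXS^{-1}A^\top$.
\end{proposition}

Both parts of this section use the positive semidefinite matrix
\[
P=tS^{-1}A^\top(AXS^{-1}A^\top)^{-1}AS^{-1}.
\]
The solution of \eqref{eq:newton} with the right-hand side $(0,0,tq)$ has $S^{-1}\Delta s=Pq$, and direct multiplication gives
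\begin{equation}\label{eq:P}
q^\top Pq=\norm{Pq}_u^2.
\end{equation}
We also need three consequences of the definition of $\W$.

\begin{lemma}\label{lem:norms}
Let $w\in\W$, $y\in\real^n$ and $p\in\mathcal K$.
\begin{enumerate}
\item[(i)] If $Sy$ lies in the range of $\bar A^\top$, then $\norm y_\infty^2\le\frac43\norm y_u^2$.
\item[(ii)] $\norm{B(u\circ y)}\le\frac{\sqrt5}{2}\norm y_u$.
\item[(iii)] $\norm{B(p\circ y)}\le\norm y_\infty\norm{B(p)}$ and $e^\top p\le2\sqrt d\,\norm{B(p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\norm\Gamma\le1/4$, we have $\frac34I\preceq B(u)\preceq\frac54I$.
In (i), $y_i=v_i^\top\zeta$ for some $\zeta$, so $y_i^2\le\norm\zeta^2\le\frac43\zeta^\top B(u)\zeta=\frac43\norm y_u^2$.
For (ii), every symmetric $M$ satisfies
\[
\langle M,B(u\circ y)\rangle=\sum_iu_iy_iv_i^\top Mv_i
\le\norm y_u\Bigl(\sum_iu_i\norm{Mv_i}^2\Bigr)^{1/2}
\le\frac{\sqrt5}{2}\norm y_u\norm M.
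\]
The first part of (iii) follows from $\norm{B(q)}^2=\sum_{i,j}q_iq_j(v_i^\top v_j)^2$.
The second follows from $e^\top p\le2\operatorname{tr}B(p)$, which holds by the definition of $J$.
\end{proof}

By \eqref{eq:res} and the construction of $\bar A$, part (i) applies to the vector $y$ of every direction in Definition~\ref{def:center}.

\subsection{Convergence of Algorithm~\ref{alg}}
We first relate $G$ to the steps and bound it on $\W$.
Put $\omega=\rho/\hat\rho$, and let $\hat G$ be the value of $G$ at $w^1$.

\begin{lemma}\label{lem:G}
If $(x,\lambda,s)$ and $(x',\lambda',s')$ satisfy \eqref{eq:res} with multipliers $\nu$ and $\nu'$, then
\begin{equation}\label{eq:G}
(x-x')^\top(s-s')=(\nu-\nu')\,\hat t\,(G-G').
\end{equation}
Moreover, every $w\in\W$ satisfies
\begin{equation}\label{eq:Gbound}
G-\hat G\le D^2+6d\omega,\qquad
\hat s^\top x+\hat x^\top s\le(D^2+3d+6d\omega)\,\hat t.
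\end{equation}
\end{lemma}

\begin{proof}
We have $s-s'=(\nu-\nu')\hat r_c-A^\top(\lambda-\lambda')$ and $A(x-x')=(\nu-\nu')\hat r_b$, which gives \eqref{eq:G}.

The optimal solution has multiplier $0$ and satisfies $(x^*)^\top s^*=0$.
By \eqref{eq:hat}, it also satisfies $\hat s^\top x^*+\hat x^\top s^*\le6d\omega\hat t$.
Comparing it with $w$ and with $w^1$ in \eqref{eq:G}, we obtain
\[
t(G-G^*)\le x^\top s\le tD^2,\qquad \hat t(\hat G-G^*)\ge-6d\omega\hat t.
\]
This proves the first bound.
For the second, take $(x',\lambda',s')=\nu(\hat x,\hat\lambda,\hat s)+(1-\nu)(x^*,\lambda^*,s^*)$, for which $\nu'=\nu$. Then
\[
\nu(\hat s^\top x+\hat x^\top s)\le x^\top s'+s^\top x'=x^\top s+(x')^\top s'\le\nu\hat t(D^2+3d+6d\omega).\qedhere
\]
\end{proof}

The next three lemmas concern one execution of Steps 3--6 at a point $w\in\W$.
We write $y=S^{-1}\Delta s$ and $B=B(p)$ for the quantities of Step 5, and a superscript $+$ marks the new iterate.
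In these lemmas, the constants in $\Order(\cdot)$ are absolute and, in particular, independent of $\kappa$.
We take $\kappa$ small enough in terms of these finitely many constants.
Note that $\delta\le\delta D\le\tau\le\kappa^3$.

The first lemma shows that Step 3 predicts the length of the actual step.

\begin{lemma}\label{lem:size}
We have $\norm z_u\le2\kappa\tau$, $\norm z_\infty=\Order(\kappa\tau)$, $\norm y_\infty=\Order(\tau)$ and
\begin{gather}
u^\top z\le-\frac{\kappa\tau}{D}e^\top u+4\tau^2,\label{eq:uz}\\
\frac{\tau^2}{2}\le\norm y_u^2+\norm B^2+\norm F^2+\delta^2D^2\le2\tau^2.\label{eq:size}
\end{gather}
\end{lemma}

\begin{proof}
Put $\bar p=\delta\dot p$, $\bar y=-\delta\dot y$ and $\bar B=B(\bar p)$. Step 4 gives
\begin{equation}\label{eq:bar}
\norm{\bar y}_u^2+\norm{\bar B}^2+\norm F^2+\delta^2D^2=\tau^2,
\end{equation}
so $\norm{\bar y}_\infty\le2\tau$ by Lemma~\ref{lem:norms}(i).
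Since $1-\cos\alpha\le\delta^2$,
\[
\abs{z_i+\kappa\tau/D}\le2(\delta+\abs{\bar y_i})\abs{\bar y_i}\le6\tau\abs{\bar y_i}.
\]
Together with $\norm e_u\le D$, this yields the bounds on $\norm z_u$ and $\norm z_\infty$.
It also yields \eqref{eq:uz}, because $2\sum_iu_i(\delta+\abs{\bar y_i})\abs{\bar y_i}\le2\delta D\norm{\bar y}_u+2\norm{\bar y}_u^2\le4\tau^2$.

Definition~\ref{def:center} is positively homogeneous, so $\bar p$ is a centering vector for $(\delta,-\delta u,F)$.
Let $\bar g$ be its vector in \eqref{eq:center}.
By \eqref{eq:center} and Lemma~\ref{lem:norms}(iii),
\[
(p-\bar p)^\top(g-\bar g)=-p^\top\bar g-\bar p^\top g
\le\eta(\bar p)e^\top p+\eta(p)e^\top\bar p\le4\kappa^2\norm B\norm{\bar B}.
\]
On the other hand, $y-\bar y=P(p-\bar p+u\circ z)$, so \eqref{eq:P} gives
\[
(p-\bar p)^\top(g-\bar g)=\norm{B-\bar B}^2+2\norm{y-\bar y}_u^2-2(u\circ z)^\top(y-\bar y)\ge R^2-\norm z_u^2,
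\]
where $R=(\norm{B-\bar B}^2+\norm{y-\bar y}_u^2)^{1/2}$.
Hence $R^2\le4\kappa^2\tau^2+4\kappa^2\tau(\tau+R)$, which implies $R\le3\kappa\tau$ because $\kappa\le1/20$.
Now \eqref{eq:size} follows from \eqref{eq:bar} and the triangle inequality.
Lemma~\ref{lem:norms}(i) then bounds $\norm y_\infty$.
\end{proof}

The last row of \eqref{eq:newton} in Step 5 reads
\begin{equation}\label{eq:dx}
s\circ\Delta x/t=p+u\circ(z-\delta e-y).
\end{equation}
The equality $p^\top g=0$ means $2p^\top y=-\norm B^2-\langle B,F\rangle$.
Taking the inner product of \eqref{eq:dx} with $y$ therefore gives
\begin{equation}\label{eq:dxds}
\frac{\Delta x^\top\Delta s}{t}
=-\frac12\norm B^2-\frac12\langle B,F\rangle-\norm y_u^2-\delta u^\top y+\Order(\kappa\tau^2).
\end{equation}
Here $\abs{u^\top y}\le D\norm y_u$, so the right-hand side is $\Order(\tau^2)$.
We can now show that the algorithm is well defined.

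\begin{lemma}\label{lem:stay}
The new iterate lies in $\W$.
With the factor $E^+=(I+Z)^{1/2}E$, it satisfies
\begin{equation}\label{eq:dGamma}
\norm{\Gamma^+-\Gamma+F+2B(u\circ y)}=\Order(\kappa\tau).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:size}, $s_i^+=s_i(1+y_i)>0$.
By \eqref{eq:dx},
\[
s_ix_i^+/t=u_i(1-\delta+z_i-y_i)+p_i>0.
\]
Also $\norm Z\le\norm F+(1+2\kappa^2)\norm B=\Order(\tau)$, so $H^+$ is positive definite.
The first two rows of \eqref{eq:newton} give \eqref{eq:res} with $\nu^+=(1-\delta)\nu$.
It remains to check the three inequalities that define $\W$.

First, $v_i^+=(I+Z)^{1/2}v_i/(1+y_i)$.
For $i\in J$, \eqref{eq:center} and $\norm{v_i}^2\ge1/2$ give $v_i^\top Zv_i\le2y_i$, and hence
\[
\norm{v_i^+}^2\le\frac{1+2y_i}{(1+y_i)^2}\le1.
\]
For $i\notin J$, we have $\norm{v_i^+}^2\le\frac12+\Order(\tau)\le1$.

Second, $I+\Gamma^+=(I+Z)^{1/2}B(u')(I+Z)^{1/2}$, where
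\[
u_i'=\frac{u_i(1-\delta+z_i-y_i)+p_i}{(1-\delta)(1+y_i)}
=u_i\bigl(1-2y_i+\Order(\abs{z_i}+\tau\abs{y_i})\bigr)+p_i\bigl(1+\Order(\tau)\bigr).
\]
Put $N=B(u')-I$. Lemma~\ref{lem:norms}(ii) and (iii) show that
\[
\norm{N-\Gamma+2B(u\circ y)-B}=\Order\bigl(\norm z_u+\tau\norm y_u+\tau\norm B\bigr)=\Order(\kappa\tau).
\]
In particular, $\norm N=\Order(\kappa)$.
Therefore $\Gamma^+=Z+(I+Z)^{1/2}N(I+Z)^{1/2}$ differs from $Z+N$ by $\Order(\kappa\tau)$ in norm.
Since $\norm{Z+F+B}=2\kappa^2\norm B$, we obtain \eqref{eq:dGamma}.
It follows that $\norm{\Gamma^+-\Gamma}=\Order(\tau)$, and $\tau=\kappa\sigma$ gives
\begin{equation}\label{eq:xi}
\xi:=\frac{\sigma-\sigma^+}{\sigma}
=\frac{2\langle\Gamma,\Gamma^+-\Gamma\rangle+\norm{\Gamma^+-\Gamma}^2}{\sigma}=\Order(\kappa^2).
\end{equation}
Thus $\sigma^+>0$, that is, $\norm{\Gamma^+}<\kappa$.

Third, $e^\top p\le3\tau\sqrt d$ by Lemma~\ref{lem:norms}(iii) and \eqref{eq:size}.
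Using \eqref{eq:uz}, \eqref{eq:dxds} and $\kappa D=4\sqrt d$, we find
\begin{align*}
(1-\delta)e^\top u^+&=(1-\delta)e^\top u+u^\top z+e^\top p+\Delta x^\top\Delta s/t\\
&\le(1-\delta-\kappa\tau/D)D^2+3\tau\sqrt d+\Order(\tau^2)\\
&=(1-\delta)D^2-\tau\sqrt d+\Order(\tau^2)\le(1-\delta)D^2.\qedhere
\end{align*}
\end{proof}

The analysis in~\cite{iy} bounds every angle from below.
We bound the decrease of the potential instead, so that a small angle is paid for by an increase of $G$.

\begin{lemma}\label{lem:pot}
The new iterate satisfies $\Phi(w^+)\le\Phi(w)-\kappa^3/80$.
\end{lemma}

\begin{proof}
We estimate the change of each term of $\Phi$, multiplied by $\delta D$.
The first term contributes $33\delta D^2\ln(1-\delta)\le-33\delta^2D^2$.

By \eqref{eq:G}, $\Delta x^\top\Delta s=-\delta t(G^+-G)$.
Hence, by \eqref{eq:dxds}, the second term contributes
\[
-4\delta(G^+-G)\le-2\norm B^2+2\norm B\norm F-4\norm y_u^2+4\delta D\norm y_u+\Order(\kappa\tau^2).
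\]

For the third term, recall that $F=\delta D\Gamma/\sigma$ and $\delta D/\sigma\le\kappa$.
Then \eqref{eq:xi} gives $\delta D\xi=2\langle F,\Gamma^+-\Gamma\rangle+\Order(\kappa\tau^2)=\Order(\tau^2)$.
Using $-\ln(1-\xi)\le\xi+\xi^2$, \eqref{eq:dGamma} and Lemma~\ref{lem:norms}(ii), we get
\[
-\delta D\ln(\sigma^+/\sigma)\le-2\norm F^2+2\sqrt5\,\norm F\norm y_u+\Order(\kappa\tau^2).
\]

The three mixed products are bounded by
\begin{align*}
2\norm B\norm F&\le\tfrac53\norm B^2+\tfrac35\norm F^2,\\
2\sqrt5\,\norm F\norm y_u&\le\tfrac43\norm F^2+\tfrac{15}4\norm y_u^2,\\
4\delta D\norm y_u&\le32\delta^2D^2+\tfrac18\norm y_u^2.
\end{align*}
Adding all contributions and applying \eqref{eq:size}, we obtain
\[
\delta D\bigl(\Phi(w^+)-\Phi(w)\bigr)
\le-\frac1{15}\bigl(\norm y_u^2+\norm B^2+\norm F^2+\delta^2D^2\bigr)+\Order(\kappa\tau^2)\le-\frac{\tau^2}{40}.
\]
Finally,
\[
\frac{\tau^2}{\delta D}=\frac{\kappa\sigma\Lambda}{D}\ge\kappa\bigl(\norm\Gamma^2+\sigma^2\bigr)^{1/2}\ge\frac{\kappa^3}{2},
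\]
because one of $\norm\Gamma^2$ and $\sigma$ is at least $\kappa^2/2$.
\end{proof}

From now on, $\kappa$ is fixed so that Lemmas~\ref{lem:size}--\ref{lem:pot} hold, and it is absorbed into the absolute constants.
We obtain a rate of convergence that does not involve $n$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $C$ such that, under Assumption~\ref{ass}, the iterates of Algorithm~\ref{alg} lie in $\W$ and satisfy
\[
r_b(x^k)=\nu_k\hat r_b,\qquad r_c(\lambda^k,s^k)=\nu_k\hat r_c,\qquad (x^k)^\top s^k\le C\nu_k\,\hat x^\top\hat s,
\]
where
\[
\nu_k\le\exp\Bigl(1+\frac{\rho}{\hat\rho}-\frac{k-1}{C\sqrt d}\Bigr).
\]
\end{theorem}

\begin{proof}
Step 2 neither leaves $\W$ nor increases $\Phi$.
By Lemmas~\ref{lem:stay} and~\ref{lem:pot}, $w^k\in\W$ and $\Phi(w^k)\le\Phi(w^1)-(k-1)\kappa^3/80$.
The first three assertions follow from $w^k\in\W$ and \eqref{eq:hat}.
Since $\sigma$ takes its largest possible value at $w^1$, \eqref{eq:Gbound} gives
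\[
33D\ln\nu_k\le\frac{4(D^2+6d\omega)}{D}-\frac{(k-1)\kappa^3}{80}.
\]
Dividing by $33D$ and using $6d\le D^2=16d/\kappa^2$ completes the proof.
\end{proof}

When $m>n/2$, we exchange the primal and the dual before running the algorithm.
Choose $\bar x$ with $A\bar x=b$ and a matrix $A'\in\real^{(n-m)\times n}$ whose rows span the kernel of $A$.
The problem
\begin{equation}\label{eq:swap}
\min\{\bar x^\top s: A's=A'c,\ s\ge0\}
\end{equation}
has the dual constraints $(A')^\top\lambda'+x=\bar x$ and $x\ge0$.
It has the same feasible and optimal pairs $(x,s)$ as \eqref{eq:lp}, and the initial point $(s^0,0,x^0)$ satisfies Assumption~\ref{ass} with the same $\mu_0$ and $\rho$.
The exchange and the final recovery of $\lambda$ are done once and cost $\Order(n^3)$ operations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\hat\rho\ge1$, $0<\epsilon<\mu_0$, $L=\ln(\mu_0/\epsilon)$ and $\bar m=\min\{m,n-m\}$.
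Apply Algorithm~\ref{alg}, with any momentum weights, to \eqref{eq:lp} if $m\le n/2$ and to \eqref{eq:swap} otherwise.
It yields a point with $x,s>0$ that satisfies \eqref{eq:stop} within
\[
\Order\Bigl(\sqrt{\bar m}\,\Bigl(L+\ln\frac{2\hat\rho n}{\bar m}+\frac{\rho}{\hat\rho}\Bigr)\Bigr)
\]
iterations, where the constant is absolute.
In particular, $\hat\rho=\rho$ gives
\begin{equation}\label{eq:final}
\Order\bigl(\sqrt{\bar m}\,(L+\ln(2\rho n/\bar m))\bigr).
\end{equation}
Each iteration takes $\Order(n\bar m^2)$ operations, and computing $w^1$ costs as much as $\Order(\ln(2n/\bar m))$ iterations.
\end{theorem}

\begin{proof}
Suppose first that $m\le n/2$.
By \eqref{eq:hat}, the point \eqref{eq:out} satisfies $0<\tilde x\le x+\nu\chi x^0$ and $0<\tilde s\le s+\nu\chi s^0$.
By \eqref{eq:res}, its residuals are those of $(x^0,\lambda^0,s^0)$ multiplied by
\[
\tilde\nu=\frac{\nu\chi}{1+\nu(\chi-1)}\le\nu\chi.
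\]
Thus the test in Step 1 implies \eqref{eq:stop}.
Next, \eqref{eq:hat}, \eqref{eq:Gbound} and $d\hat t=\hat\rho^2n\mu_0$ give
\[
\tilde x^\top\tilde s\le x^\top s+\frac{\nu\chi}{\hat\rho}(\hat s^\top x+\hat x^\top s)+\nu^2\chi^2n\mu_0
\le C'\nu\chi^2(1+\omega)n\mu_0
\]
for an absolute constant $C'\ge1$.
The test therefore succeeds once $\nu_k\le\epsilon/(C'\chi^2(1+\omega)\mu_0)$.
Theorem~\ref{thm:rate} and $\bar m\le d\le\bar m+1$ give the iteration bound.

If $m>n/2$, the same argument applies to \eqref{eq:swap}.
The output then satisfies $\tilde x^\top\tilde s\le n\epsilon$ and
\[
(A')^\top\tilde\lambda'+\tilde x-\bar x=\tilde\nu(x^0-\bar x),\qquad
A'(\tilde s-c)=\tilde\nu A'(s^0-c),
\]
with $\tilde\nu\le\epsilon/\mu_0$.
Multiplying the first equation by $A$ gives $r_b(\tilde x)=\tilde\nu r_b(x^0)$.
The kernel of $A'$ is the range of $A^\top$, so the second equation provides $\tilde\lambda$ with $r_c(\tilde\lambda,\tilde s)=\tilde\nu r_c(\lambda^0,s^0)$.
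Hence \eqref{eq:stop} holds for \eqref{eq:lp}.

The operation counts follow from Lemma~\ref{lem:john} and Proposition~\ref{prop}, since a Cholesky factor $E$, the vectors $v_i$ and the matrix $\Gamma$ are computed in $\Order(nd^2)$ operations.
\end{proof}

The choice $\hat\rho=1$ requires no knowledge of $\rho$.
Since $\sqrt{\bar m}\ln(2n/\bar m)=\Order(\sqrt n)$, it already gives at most $\Order(\sqrt n(L+\rho))$ iterations for every $m$.

The bound \eqref{eq:final} can also be reached when $\rho$ is unknown.
For $j=0,1,\dots$, run the algorithm with $\ln\hat\rho=2^j(L+\ln(2n/\bar m))$, and abandon the run after a sufficiently large constant multiple of $\sqrt{\bar m}\ln\hat\rho$ iterations.
By Theorem~\ref{thm:main}, any run with $\hat\rho\ge\rho$ succeeds, and the iteration limits form a geometric series.

\subsection{Proof for Proposition~\ref{prop}}\label{sec:prop}
If $J$ is empty, then $p=0$ is a centering vector, so assume that $J\ne\emptyset$.
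Let $y^0$ be the vector $y$ of Definition~\ref{def:center} for $p=0$.
In general $y=y^0+Pp$, and therefore $g$ is the gradient of the convex quadratic function
\[
\varphi(p)=\frac12\norm{B(p)+F}^2+p^\top Pp+2p^\top y^0.
\]
Its Hessian has the entries $(v_i^\top v_j)^2+2P_{ij}$.
Applying Lemma~\ref{lem:norms}(i) and \eqref{eq:P} to the $i$th column of $P$ gives $P_{ii}^2\le\frac43P_{ii}$.
Thus the diagonal entries of the Hessian are at most $4$.

Start from $p=0$, and repeat the following step while $\gamma:=-\min_{i\in J}g_i$ exceeds $\eta(p)$.
Add $\gamma/4$ to a coordinate that attains the minimum, and then replace $p$ by the minimizer of $\varphi$ on the ray $\real_+p$.
Each step decreases $\varphi$ by at least $\gamma^2/8$ and restores $p^\top g=0$.
Hence the procedure can stop only at a centering vector.

By Lemma~\ref{lem:norms}(iii), $\varphi$ is coercive on $\mathcal K$, so it has a minimizer $p^*$ there.
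Put $M_*=\norm{B(p^*)}$.
If $M_*=0$, then $p^*=0$ and the procedure stops at once.
Otherwise, let $p^j$ be the vector after $j$ steps, and put $h_j=\varphi(p^j)-\varphi(p^*)$.
If the procedure does not stop at $p^j$, then convexity and $(p^j)^\top\nabla\varphi(p^j)=0$ give
\[
h_j\le-\nabla\varphi(p^j)^\top p^*\le\gamma_je^\top p^*\le2\sqrt d\,M_*\gamma_j.
\]
Consequently $h_{j+1}\le h_j-h_j^2/(32dM_*^2)$, and so $h_j\le32dM_*^2/j$ for $j\ge1$.

The optimality of $p^*$ gives $h_j\ge\frac12\norm{B(p^j)-B(p^*)}^2$.
For $j\ge256d$, we therefore have $h_j\le M_*^2/8$ and $\norm{B(p^j)}\ge M_*/2$.
Every further step then has $\gamma_j>\kappa^2M_*/(2\sqrt d)$ and decreases $\varphi$ by more than $\kappa^4M_*^2/(32d)$.
The procedure thus stops within $(256+4\kappa^{-4})d$ steps, each of which adds at most one nonzero entry.

Forming and factorizing $AXS^{-1}A^\top$ takes $\Order(nd^2)$ operations.
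During the procedure, we maintain the two vectors $(v_l^\top B(p)v_l)_{l=1}^n$ and $Pp$.
A change of $p_i$ requires the products $v_l^\top v_i$ and the $i$th column of $P$, which take $\Order(nd)$ operations.
The gradient, the value $\eta(p)$ and the minimizer on the ray then take $\Order(n)$ operations.
The total is $\Order(\kappa^{-4}nd^2)$. \qed

\section{Conclusion}\label{sec:concl}
We have shown that an infeasible arc-search method with restarting can meet the stopping criterion of Iida and Yamashita in $\Order(\sqrt{\bar m}\,(L+\ln(2\rho n/\bar m)))$ iterations instead of $\Order(nL)$.
The order of the dense cost of an iteration does not increase.

The bound concerns Algorithm~\ref{alg}, and we make no new claim about the unmodified method of~\cite{iy}.
The gain comes from the centering term and the potential function; the momentum step is allowed but is not needed in the proof.
An iteration uses $\Order(\bar m)$ right-hand sides with one Newton matrix, whereas the randomized method of~\cite{ls} uses polylogarithmically many.
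The result is thus an improvement of the iteration bound, and it does not improve the best total running times~\cite{blss,matmul}.
The constants are large, and no numerical experiments were carried out.

Two questions remain open.
One is whether a centering vector can be found with far fewer than $\bar m$ right-hand sides, so that sparsity of $A$ can be exploited.
The other is whether the construction extends to second-order cone and semidefinite programming without logarithmic losses.

\begin{thebibliography}{99}\small
\bibitem{blss} J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. In \emph{Proc. STOC}, 2020.
\bibitem{ccly} M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. In \emph{Proc. COLT}, 2019.
\bibitem{gilbert} E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM J. Control}, 4:61--80, 1966.
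\bibitem{guroos} G. Gu and C. Roos. Counterexample to a conjecture on an infeasible interior-point method. \emph{SIAM J. Optim.}, 20:1862--1867, 2010.
\bibitem{iy} E. Iida and M. Yamashita. An infeasible interior-point arc-search method with Nesterov's restarting strategy for linear programming problems. arXiv:2303.01666, 2023.
\bibitem{karmarkar} N. Karmarkar. A new polynomial-time algorithm for linear programming. \emph{Combinatorica}, 4:373--395, 1984.
\bibitem{khachiyan} L. G. Khachiyan. Rounding of polytopes in the real number model of computation. \emph{Math. Oper. Res.}, 21:307--320, 1996.
\bibitem{ls} Y. T. Lee and A. Sidford. Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.
\bibitem{mehrotra} S. Mehrotra. On the implementation of a primal-dual interior point method. \emph{SIAM J. Optim.}, 2:575--601, 1992.
\bibitem{mizuno} S. Mizuno. Polynomiality of infeasible-interior-point algorithms for linear programming. \emph{Math. Program.}, 67:109--119, 1994.
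\bibitem{mkt} S. Mizuno, M. Kojima, and M. J. Todd. Infeasible-interior-point primal-dual potential-reduction algorithms for linear programming. \emph{SIAM J. Optim.}, 5:52--67, 1995.
\bibitem{nesterov} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27:372--376, 1983.
\bibitem{nn} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{renegar} J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. \emph{Math. Program.}, 40:59--93, 1988.
\bibitem{roos} C. Roos. A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. \emph{SIAM J. Optim.}, 16:1110--1136, 2006.
\bibitem{matmul} Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
\bibitem{sz} Z. Song and R. Zhang. A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.
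\bibitem{vaidya} P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.}, 73:291--341, 1996.
\bibitem{yang} Y. Yang. Two computationally efficient polynomial-iteration infeasible interior-point algorithms for linear programming. arXiv:1609.00694, 2016.
\bibitem{arclp} Y. Yang. ArcLP: A Matlab implementation of an $\Order(\sqrt nL)$ arc-search infeasible interior-point algorithm for linear programming. arXiv:2607.29673, 2026.
\bibitem{yy} Y. Yang and M. Yamashita. An $\Order(nL)$ infeasible-interior-point algorithm for linear programming. arXiv:1506.06365, 2015.
\bibitem{ytm} Y. Ye, M. J. Todd, and S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. \emph{Math. Oper. Res.}, 19:53--67, 1994.
\end{thebibliography}

\end{document}
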